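# Non-Negative DAG Learning Can Have $2^{\Theta(d^2)}$ Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many spurious local minima can arise when a non-negative directed acyclic graph (DAG) is learned by least squares with a log-determinant acyclicity function. Rey, Navarro, Segarra, and Mateos proved that the population augmented Lagrangian has no spurious interior stationary point and, when the multiplier equals the noise variance, no spurious acyclic Karush–Kuhn–Tucker (KKT) point. We show that these guarantees do not extend to the remaining points, which are cyclic and lie on the boundary. For every $d\ge5$, we construct a $d$-node DAG with at least $2^{(d-2)(d-5)/2}$ spurious strict local minima. We also prove an upper bound of $2^{O(d^2)}$. A single eight-node DAG has a spurious local minimum for every nonzero choice of non-negative multiplier and penalty, and forbidding self-loops does not restore a benign landscape. Finally, such minima can capture the standard initialization. On a nine-node DAG, projected gradient descent started at zero, with the multiplier fixed at the noise variance and a small penalty, estimates the sink as a source even with infinite data.

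**Index Terms:** DAG learning, non-negative weights, landscape analysis, spurious local minima, projected gradient descent.

## I. Introduction

Directed acyclic graphs (DAGs) record which variables of a system act directly on which others. When the data obey a linear structural equation model (SEM) with equal noise variances, the covariance matrix determines the DAG [1], [2], and sorting conditional variances recovers it [3]. A widely used alternative minimizes a least-squares (LS) score subject to a smooth acyclicity constraint [4], [5]. Whether this approach succeeds depends on the local minima of a non-convex function.

**Related work and open issues.** The usual acyclicity functions square the edge weights, which makes the Karush–Kuhn–Tucker (KKT) conditions degenerate [6]. A homotopy method is globally convergent for two nodes [7], while experiments document the effects of non-convexity on larger graphs [8]. For discrete search over orderings, the existence of strict local optima depends on the neighborhood used [9].

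The closest work is that of Rey, Navarro, Segarra, and Mateos [10]. Their NOMAD algorithm restricts the weights to be non-negative and uses $-\log\det(I-W)$ without squaring. For unit noise and multiplier $\lambda\ge1$, they prove that the true DAG uniquely minimizes the population augmented Lagrangian and that no other matrix has zero gradient. They also prove that projected gradient descent (PGD) converges locally. At the *critical multiplier* $\lambda=1$, no wrong DAG is even a KKT point. This landscape has since motivated noise-adaptive and online methods [11]–[13], and [13] extends global optimality and local convergence to zero quadratic penalty. These results do not cover cyclic matrices on the boundary of the non-negative orthant. To the best of our knowledge, it was open whether the critical multiplier removes all spurious local minima.

**Proposed approach and contributions.** We construct minima in which a group of wrong orientations stabilize one another (Section III). Reversing the edges into a sink locks the orientation of all weaker edges. Those edges form a cycle, which in turn prevents the sink from being restored. The contributions, stated in Section IV, are the following.

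- We exhibit DAGs with $2^{(1/2-o(1))d^2}$ spurious strict local minima, including at the critical multiplier. No tuning makes their landscape benign (Theorem 1).
- We prove that the order $d^2$ of the exponent is optimal (Theorem 2).
- We show that spurious minima persist under a zero-diagonal constraint (Theorem 3).
- We show that PGD can be trapped from the zero matrix at the critical multiplier. Hence the local convergence theorems of [10], [13] do not extend to that initialization (Theorem 4).

## II. Fundamentals of Non-Negative DAG Learning

This section fixes the setting of [10] and collects three elementary facts.

### A. Model, Objective, and Problem Statement

Let $W_0\ge0$ be the weighted adjacency matrix of a DAG on $d$ nodes, where entry $(i,j)$ is the weight of $i\to j$. Observations satisfy $x=W_0^\top x+z$, with centered noise and $\mathbb E[zz^\top]=I$. With $M_0:=I-W_0$, their covariance is $\Sigma=M_0^{-\top}M_0^{-1}$. It is entrywise non-negative, and $\Sigma_{ii}\ge1$.

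The feasible set is $\mathcal W:=\{W\ge0:\rho(W)<1\}$, where $\rho$ is the spectral radius. For $W\in\mathcal W$ write $M:=I-W$ and $N:=M^{-1}\ge0$, and define
$$
\bar F(W):=\tfrac12\operatorname{tr}(M^\top\Sigma M),\qquad h(W):=-\log\det M=\sum_{k\ge1}\frac{\operatorname{tr}(W^k)}{k}.
$$
The population augmented Lagrangian, with multiplier $\lambda\ge0$ and penalty $c\ge0$, is
$$
\bar L_c(W,\lambda):=\bar F(W)+\lambda h(W)+\tfrac c2h^2(W).
$$
A local minimizer over $\mathcal W$ is *spurious* if it is not a global minimizer. For $\lambda\ge1$, the unique global minimizer is $W_0$ and the minimum is $d/2$ [10, Th. 1], [13, Th. 1].

The sample objective $L_c$ replaces $\Sigma$ by the covariance $\hat\Sigma$ of $n$ samples and adds $\alpha_n\sum_{i\ne j}W_{ij}$. The inner loop of NOMAD is the PGD iteration
$$
W_{(\ell+1)}=\big[W_{(\ell)}-\eta\nabla_WL_c(W_{(\ell)},\lambda)\big]_+. \tag{1}
$$
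We ask how many spurious local minimizers $\bar L_c$ can have, and whether they can stop (1) when $W_{(0)}=0$.

### B. First-Order Conditions on the Boundary

For $\mu>0$, let $f_\mu:=\bar F+\mu h$. Its gradient $G=\mu N^\top-\Sigma M$ has entries
$$
G_{ij}=\mu N_{ji}-\Sigma_{ij}M_{jj}+\sum_{k\ne j}\Sigma_{ik}W_{kj}. \tag{2}
$$

**Proposition 1.** *Let $W\in\mathcal W$.*

*(i) The matrix $H:=M^\top G=\mu I-M^\top\Sigma M$ is symmetric. In particular, if $i\ne j$ and $G_{ji}=0$, then*
$$
M_{ii}G_{ij}=\sum_{k\ne i}W_{ki}G_{kj}-\sum_{k\ne j}W_{kj}G_{ki}. \tag{3}
$$

*(ii) If $W$ is a strict local minimizer of $f_\mu$ and $\mu=\lambda+ch(W)$, then it is a strict local minimizer of $\bar L_c(\cdot,\lambda)$.*

*(iii) If $W$ is a global minimizer of $\bar L_c(\cdot,\lambda)$, then $M^\top\Sigma M=\kappa I$ and $MM^\top=\kappa M_0M_0^\top$ for some $\kappa\le1$.*

*Proof.* Equation (3) is $H_{ij}=H_{ji}$ written out. For (ii), observe that
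$$
\bar L_c(W',\lambda)=f_\mu(W')+\tfrac c2\big(h(W')-h(W)\big)^2-\tfrac c2h^2(W).
$$
For (iii), put $\kappa=e^{-2h(W)/d}$ and $C=M_0^{-1}M$. As in [10], the arithmetic-geometric mean inequality gives $\bar F(W)=\frac12\|C\|_F^2\ge d\kappa/2$, with equality only if $C^\top C=CC^\top=\kappa I$. The feasible matrix $I-\sqrt\kappa M_0$ has the same value of $h$ and attains equality. $\square$

The KKT analysis in [10] uses the trace of $H$. We use its off-diagonal entries, which determine the sign of the gradient on the reversal of an edge.

## III. A Family of Hard Non-Negative DAGs

For $\lambda>1$, a single spurious minimum is easy to find. If the true graph is $1\to2$ with weight $a$ and $a^2<\lambda-1$, then (2) shows that the reversed edge with weight $a/(1+a^2)$ is a strict local minimizer. At $\lambda=1$, however, [10, Th. 3] excludes every acyclic example. The following family works at that value too.

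**Definition 1.** Let $q\ge3$, $r\in\{1,2\}$, and $\epsilon>0$. The DAG $\mathcal D(q,r,\epsilon)$ has $d=rq+2$ nodes: a source $s$, a sink $v$, and groups $U_1,\dots,U_q$ of $r$ nodes each, with union $U$. Each row below specifies an edge from every node of the first set to every node of the second.

| From | To | Weight |
|---|---|---|
| $U$ | $v$ | $\epsilon$ |
| $U_a$ | $U_b$, for $a<b$ | $2\epsilon^2$ |
| $s$ | $U_q$ | $\epsilon^2$ |
| $s$ | $U_1$ | $3r\epsilon^4$ |

Let $T$ be a tournament on $\{1,\dots,q\}$, that is, an orientation of every pair, which contains the cycle $1\to2\to\dots\to q\to1$. There are $2^{q(q-3)/2}$ such tournaments. To each we associate the arc set
$$
\mathcal A_T:\qquad v\to U,\qquad U_a\to U_b\ \text{ for }(a,b)\in T,\qquad U_q\to s,\qquad s\to U_1. \tag{4}
$$
These sets will be the off-diagonal supports of the spurious minimizers.

The mechanism has three parts. First, regressing the nodes of $U$ on their child $v$ lowers their residual variances below one and makes the residuals within a group negatively correlated. By (3), either effect locks the arcs inside $U$, whatever their direction. Second, reversing $s\to U_q$ makes the residual of $s$ negatively correlated with $x_v$. Non-negativity prevents this correlation from being fitted, so $G_{vs}>0$. Third, the symmetry of $H$ turns this into $G_{iv}>0$ for every node $i$ reachable from $s$. The cycle makes all of $U$ reachable, so restoring any edge into $v$ increases the objective to first order.

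## IV. Landscape and Convergence Analyses

We first count the local minima and then turn to PGD. The proofs are given in the appendices.

### A. Spurious Minima of the Population Augmented Lagrangian

For $r=1$, call $(\lambda,c)$ *admissible* if $\lambda\ge1$ and $c\ge0$. For $r=2$, call it admissible if $\lambda,c\ge0$ are not both zero.

**Theorem 1 (Spurious local minimizers).** *Fix $q\ge3$, $r\in\{1,2\}$, and $\Lambda\ge2$. For all sufficiently small $\epsilon>0$, the DAG $\mathcal D(q,r,\epsilon)$ has the following properties.*

*(i) For every admissible $(\lambda,c)$ with $\lambda\le\Lambda$ and $c\le\epsilon^{-4}$, each set $\mathcal A_T$ is the off-diagonal support of a spurious strict local minimizer of $\bar L_c(\cdot,\lambda)$. Thus there are at least $2^{q(q-3)/2}$ such minimizers.*

*(ii) For every admissible $(\lambda,c)$, the function $\bar L_c(\cdot,\lambda)$ has a spurious local minimizer.*

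For $r=1$ the count is $2^{(d-2)(d-5)/2}$, which eventually exceeds the number $d!$ of node orderings. For $r=2$ and $q=3$, one eight-node DAG defeats every tuning, even a tuning chosen with knowledge of $W_0$. Ill-conditioning is not the cause, since $\Sigma\to I$ as $\epsilon\to0$. Moreover, at $\lambda=1$ the minimizers in (i) have $h(W)\to0$. The hypothesis $h(W)=0$ in [10, Th. 3] therefore cannot be replaced by any tolerance that depends only on $d$ and $c$.

The next result shows that the exponent has the right order.

**Theorem 2 (Upper bound).** *There is an absolute constant $C_0$ such that, for all $\Sigma$, $\lambda$, and $c$, the function $\bar L_c(\cdot,\lambda)$ has at most $2^{C_0d^2}$ strict local minimizers in $\mathcal W$.*

Together, the two theorems show that for every fixed $\lambda\ge1$ and $c\ge0$, the worst-case number of spurious strict local minimizers is $2^{\Theta(d^2)}$.

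At $\lambda=1$ our minimizers have a self-loop at $v$. Since [10] offers $\operatorname{diag}(W)=0$ as an optional constraint, one may hope that imposing it solves the problem.

**Theorem 3 (Zero diagonal).** *For all $q\ge3$ and $\Lambda\ge2$, there is a non-negative DAG with the following property. For every $\lambda\in[1,\Lambda]$ and $c\in[0,\Lambda]$, the restriction of $\bar L_c(\cdot,\lambda)$ to $\{W\in\mathcal W:\operatorname{diag}(W)=0\}$ has at least $2^{q(q-3)/2}$ spurious local minimizers.*

### B. Projected Gradient Descent from the Zero Matrix

Spurious minima would matter less if the prescribed initialization always avoided them. It does not.

**Theorem 4 (Failure from zero).** *For every $\lambda\ge1$, there are $\xi>0$ and a non-negative DAG on nine nodes, whose sink $v$ is a child of the other eight, with the following property. Suppose that*
$$
0<\eta\le\xi,\qquad 0\le c\le\xi,\qquad 0\le\alpha_n\le\xi,\qquad\|\hat\Sigma-\Sigma\|_F\le\xi.
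$$
*Then the iterates (1) started at $W_{(0)}=0$ stay in $\mathcal W$ and, from some iteration on, satisfy $W_{uv}=0$ for every $u\ne v$.*

With i.i.d. samples and $\alpha_n\to0$, this failure has probability tending to one. The proof gives $v$ a very large variance, so that the other nodes regress on $v$ before any other weight has moved appreciably. The remaining weights then assemble the cycle of Section III. That marginal variances steer the first gradient steps was observed in [14]. Here we prove that the resulting error is permanent.

## V. Conclusions, Limitations, and Future Work

The landscape guarantees of [10] cover interior points and acyclic points. On the cyclic part of the boundary, the worst-case number of spurious strict local minima is $2^{\Theta(d^2)}$. Tuning does not eliminate spurious minima, and they can trap PGD started at zero.

Our examples use weights on several scales, and we give no lower bound on the size of their basins. They are compatible with the good performance reported in [10] for random graphs with weights in $[0.5,1]$. Theorem 4 concerns a fixed multiplier and a small penalty, so it does not describe NOMAD's subsequent multiplier updates. It remains open whether five is the least number of nodes allowing a spurious minimum at $(\lambda,c)=(1,0)$, and whether weights of a single scale yield a benign landscape there.

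## Appendix A: Proof of Theorem 1

Let $J=[1,\Lambda+1]$ if $r=1$ and $J=[1/4,\Lambda+1]$ if $r=2$. Fix $T$, let $\mu\in J$, and put $\theta=\min(1,\sqrt\mu)$. Implied constants depend only on $q$ and $\Lambda$, and $a\sim b$ means $a=b(1+O(\epsilon))$. Write $U_\circ=U_2\cup\dots\cup U_{q-1}$.

Expanding $\Sigma=M_0^{-\top}M_0^{-1}$ gives, for $u\in U$,
$$
\Sigma_{ss}=1,\quad\Sigma_{uu}=1+O(\epsilon^4),\quad\Sigma_{vv}=1+rq\epsilon^2+O(\epsilon^4),\quad\Sigma_{uv}=\epsilon+O(\epsilon^3),\quad\Sigma_{sv}\sim r\epsilon^3.
$$
For distinct $u,u'\in U$, we have $\Sigma_{uu'}\sim2\epsilon^2$ across groups and $\Sigma_{uu'}=O(\epsilon^4)$ within a group. Finally, $\Sigma_{su}=3r\epsilon^4$ on $U_1$, $\Sigma_{su}=O(\epsilon^6)$ on $U_\circ$, and $\Sigma_{su}\sim\epsilon^2$ on $U_q$.

We minimize $f_\mu$ on a face of the orthant and then check that the gradient is positive off that face.

**Step 1: Minimization on a face.** Let $\mathcal F$ consist of the non-negative matrices supported on $\mathcal A_T$ and the diagonal. The Hessian of $f_\mu$ in direction $E$ is $\operatorname{tr}(E^\top\Sigma E)+\mu\operatorname{tr}(NENE)$. The set $\mathcal A_T$ contains no two opposite arcs. Hence, at $\Sigma=I$ and $W=(1-\theta)I$, the Hessian on the span of $\mathcal F$ equals
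$$
\|E\|_F^2+\mu\theta^{-2}\sum_iE_{ii}^2\ge\|E\|_F^2.
$$
For small $\epsilon$, $f_\mu$ is therefore $\frac12$-strongly convex on the intersection of $\mathcal F$ with a ball of fixed radius about $(1-\theta)I$.

When $\Sigma=I$, the center of the ball is a KKT point, because its gradient is $(\mu/\theta-\theta)I$. Since $\Sigma=I+O(\epsilon)$, the unique minimizer $W=W(\mu)$ on the intersection satisfies $W=(1-\theta)I+O(\epsilon)$. It is continuous in $\mu$. On $\mathcal A_T$ and on the diagonal, $G_{ij}\ge0$ and $W_{ij}G_{ij}=0$.

**Step 2: Weights on the arcs.** By (2), every arc $i\to j$ satisfies
$$
\Sigma_{ii}W_{ij}=\Big[\Sigma_{ij}M_{jj}-\mu N_{ji}-\sum_{k\ne i,j}\Sigma_{ik}W_{kj}\Big]_+. \tag{5}
$$
In particular, $W_{ij}\le\Sigma_{ij}$. Thus arcs leaving $U$ have weight $O(\epsilon^2)$, and arcs leaving $s$ have weight $O(\epsilon^4)$.

By the Neumann series, an off-diagonal entry $N_{ij}$ is at most a constant times the largest product of weights along a directed path from $i$ to $j$. This gives:

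- $N_{iv}=0$ for $i\ne v$;
- $N_{ij}=O(\epsilon^4)$ for distinct $i,j\in U$, unless $i\to j$ is an arc;
- $N_{su}=O(\epsilon^6)$ for $u\in U\setminus U_1$;
- $N_{ls}=O(\epsilon^6)$ for $l\in U_1$, because no arc goes from $U_1$ to $U_q$.

Apply (5) successively to $v\to u$, to an arc $u\to u'$ inside $U$, to $k\to s$ with $k\in U_q$, and to $s\to l$ with $l\in U_1$. We obtain
$$
W_{vu}\sim\theta\epsilon,\qquad W_{uu'}\sim(2-1)\theta\epsilon^2,\qquad W_{ks}\sim\theta\epsilon^2,\qquad W_{sl}\sim(3r-r-r)\theta\epsilon^4. \tag{6}
$$
The subtracted terms come from the parent $v$ and, in the last case, also from the parents in $U_q$. All arcs have positive weight, so $G$ vanishes on $\mathcal A_T$.

**Step 3: Non-adjacent pairs.** For distinct $j,j'$ in one group and for $i\in U_\circ$, (2) and (6) give
$$
G_{j'j}\sim\theta\epsilon^2,\qquad G_{is}\sim2r\theta\epsilon^4,\qquad G_{si}\ge\Sigma_{sv}W_{vi}-\Sigma_{si}>0. \tag{7}
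$$
Next, $N_{sv}=M_{vs}=0$, and $\Sigma_{vk}=\epsilon\sum_{u\in U}\Sigma_{uk}$ for $k\ne v$. Therefore
$$
G_{vs}=-\epsilon\sum_{u\in U}(\Sigma M)_{us}.
$$
On $U_q$, the summand equals $\mu N_{su}=O(\epsilon^6)$, since $G_{us}=0$. On $U_\circ$ it is $\sim-2r\theta\epsilon^4$, and on $U_1$ it is $\sim(3r-2r)\theta\epsilon^4$. Hence
$$
G_{vs}\sim r^2(2q-5)\theta\epsilon^5>0. \tag{8}
$$

**Step 4: Reversed arcs.** For $j\in U$, we have $N_{jj}=1/M_{jj}+O(\epsilon^4)$, so
$$
G_{jj}=\mu/M_{jj}-M_{jj}+\theta\epsilon^2+O(\epsilon^3). \tag{9}
$$
Either $G_{jj}=0$ or $M_{jj}=1$. Thus $0\le G_{jj}=O(\Gamma)$, where $\Gamma:=[\mu-1]_++\epsilon^2$. If $\mu\ge1$, then (9) also gives $G_{jj}\ge\Gamma/2$.

Let $\Gamma_j$ be the sum of $G_{kj}$ over all $k$ in the group of $j$. Its terms are non-negative, and it lies between two positive constant multiples of $\Gamma$. For $\mu<1$, which occurs only when $r=2$, the lower bound comes from (7).

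*Arcs inside $U$.* Let $R$ be the maximum of $|G_{ij}|$ over arcs $j\to i$ inside $U$, and apply (3) to such an arc. The terms with $k$ in the group of $j$ sum to $\sim\theta\epsilon^2\Gamma_j$. Those with $k=v$ or with $k$ in the group of $i$ vanish. Those with $k=s$ are $O(\epsilon^6)$, because (2) gives $G_{su}=O(\epsilon^2)$. Those with $k$ in a third group are $O(\epsilon^2R)$. Thus
$$
M_{ii}G_{ij}=\theta\epsilon^2\Gamma_j(1+O(\epsilon))+O(\epsilon^2R+\epsilon^6).
$$
Taking the maximum gives $R=O(\epsilon^2\Gamma)$. The last error term is then $O(\epsilon^4\Gamma)$, and $G_{ij}>0$.

*Arcs $k\to s$.* The parents of $k\in U_q$ lie in $U_\circ\cup\{v\}$. By (3), (7), and (8),
$$
M_{ss}G_{sk}=\theta\epsilon^2\Gamma_k(1+O(\epsilon))+O(\epsilon^6)>0.
$$

*Arcs $s\to l$.* Every parent $k\in U_q$ of $s$ is also a parent of $l\in U_1$, so the second sum in (3) vanishes. Every parent $i$ of $l$ has $G_{is}\ge0$. Hence $M_{ll}G_{ls}\ge W_{vl}G_{vs}>0$.

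*The column of $v$.* No arc enters $v$, so $H_{kv}=H_{vk}=M_{vv}G_{vk}\ge0$ for all $k$. Since $G=N^\top H$, every $i\ne v$ satisfies
$$
G_{iv}\ge N_{si}M_{vv}G_{vs}>0.
$$
Here $N_{si}>0$ because $\mathcal A_T$ contains $s\to U_1\to\dots\to U_q$.

We have shown that $G$ is positive at every off-diagonal position outside $\mathcal A_T$. For any nearby feasible matrix outside $\mathcal F$, setting those entries to zero strictly decreases $f_\mu$. With Step 1, this proves that $W(\mu)$ is a strict local minimizer of $f_\mu$ over $\mathcal W$.

**Step 5: Proof of (i).** If $r=2$, extend the family to $0<\mu<1/4$ by
$$
I-W(\mu):=2\sqrt\mu\,\big(I-W(1/4)\big).
$$
Under this scaling of $M$, the function $f_\mu$ becomes $4\mu f_{1/4}$ plus a constant. The diagonal constraints are inactive at both points, and the off-diagonal constraints are preserved. So $W(\mu)\in\mathcal W$ is again a strict local minimizer, and $h(W(\mu))\to\infty$ as $\mu\to0$.

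Consider the continuous function $\chi(\mu)=\lambda+ch(W(\mu))-\mu$. By admissibility, $\chi(1)\ge0$ if $r=1$, and $\chi>0$ near zero if $r=2$. At $\mu=\Lambda+1$ we have $G_{ii}\ge\mu-\Sigma_{ii}>0$, so there are no self-loops. Every cycle then has at least three arcs, each of weight $O(\epsilon^2)$. Thus $h=O(\epsilon^6)$ and $\chi(\Lambda+1)\le-1+O(\epsilon^2)<0$.

At a zero of $\chi$, Proposition 1(ii) gives a strict local minimizer of $\bar L_c(\cdot,\lambda)$. It has $H_{vs}=M_{vv}G_{vs}\ne0$, so it is spurious by Proposition 1(iii).

**Step 6: Proof of (ii).** It remains to treat the cases $\lambda\ge2$ and $c\ge\epsilon^{-4}$. Let $W'$ have weight $\epsilon$ on each arc $v\to u$, $u\in U$, and no other entries. The covariance estimates give $\bar L_c(W',\lambda)=\bar F(W')=d/2+O(\epsilon^4)$.

Let $\mathcal S$ be the sublevel set of $\bar L_c(\cdot,\lambda)$ at this value. It is compact, since $\bar F$ is coercive and $h\to\infty$ as $\rho(W)\to1$. If $\sigma_i$ are the singular values of $M_0^{-1}M$, then
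$$
\bar L_c(W,\lambda)-\tfrac d2=\tfrac12\sum_i(\sigma_i^2-1-\log\sigma_i^2)+(\lambda-1)h+\tfrac c2h^2.
$$
The sum is non-negative. In either case it follows that $h=O(\epsilon^4)$ on $\mathcal S$, and then that $\sigma_i^2=1+O(\epsilon^2)$, uniformly in $(\lambda,c)$. Hence
$$
MM^\top=M_0M_0^\top+O(\epsilon^2).
$$
Taking traces and using $\operatorname{tr}W\le h$ gives $\|W\|_F=O(\epsilon)$. For a fixed $u\in U$, the $(u,v)$ entry then gives $W_{uv}+W_{vu}\sim\epsilon$, while $W_{uv}W_{vu}\le h=O(\epsilon^4)$.

So $\mathcal S$ splits into two disjoint compact sets, on which $W_{vu}\sim\epsilon$ and $W_{vu}=O(\epsilon^3)$, respectively. The first contains $W'$, and a minimizer over it is a local minimizer over $\mathcal W$. That minimizer satisfies
$$
(MM^\top)_{vv}\ge(1-h)^2+W_{vu}^2>1=(M_0M_0^\top)_{vv},
$$
so it is spurious by Proposition 1(iii). $\square$

## Appendix B: Proof of Theorem 2

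We use a special case of Khovanskii's bound [15], [16]. The common zero set in $\mathbb R^p$ of finitely many polynomials of degree at most two in $x_1,\dots,x_p,e^{x_1}$ has at most $2^{O(p)}$ connected components, with an absolute implied constant.

Here let $G=\nabla_W\bar L_c$. The KKT set $\{W\in\mathcal W:G\ge0,\ W\circ G=0\}$, where $\circ$ is the entrywise product, is locally semianalytic. By the curve selection lemma [17], a non-isolated KKT point is the endpoint of a nonconstant analytic arc of KKT points. Along that arc $\langle G,\dot W\rangle=0$, because $G_{ij}>0$ forces $W_{ij}$ to vanish locally. The objective is thus constant on the arc. Consequently, every strict local minimizer is an isolated KKT point.

Now consider the system
$$
\begin{gathered}
W=A\circ A,\qquad G=B\circ B,\qquad W\circ G=0,\qquad N(I-W)=I,\\
G=(\lambda+cy)N^\top-\Sigma(I-W),\qquad I-W=PQ,\\
\pi_1=Q_{11},\qquad\pi_i=\pi_{i-1}Q_{ii}\ \ (2\le i\le d),\qquad\pi_de^y=1,
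\end{gathered}
$$
where $P$ is unit lower triangular and $Q$ is upper triangular. It has $O(d^2)$ real unknowns and is of the form above. Every solution has $y=-\log\det(I-W)$.

For $W\in\mathcal W$, the leading principal minors of $I-W$ are positive, so the factorization $PQ$ exists. The projection of the solution set onto $W$ therefore meets the open set $\{\rho(W)<1\}$ exactly in the KKT set. The preimages of distinct isolated KKT points are disjoint, nonempty, and both open and closed in the solution set. Their number is at most the number of components, which is $2^{O(d^2)}$. $\square$

## Appendix C: Proof of Theorem 3

Start from $\mathcal D(q,1,\epsilon)$ with $\epsilon$ small, fix $T$, and put $P=U\cup\{s\}$. For $\mu\in J$, the matrix $W(\mu)$ of Appendix A has no self-loop in $P$. Indeed, $G_{uu}>0$ by (9), and $G_{ss}>0$ by (2).

Replace $v$ by a set $V$ of $m$ sinks, each receiving weight $\epsilon/\sqrt m$ from every node of $U$. Quantities indexed by $v$ continue to refer to the original model. With $e=\mathbf 1/\sqrt m$ and $\omega=\Sigma_{vv}-1=O(\epsilon^2)$,
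$$
\Sigma_{VP}=e\,\Sigma_{vP},\qquad\Sigma_{VV}=I+\omega ee^\top.
$$
Let $\mathcal K$ consist of the zero-diagonal matrices in $\mathcal W$ such that $W_{PV}=0$ and $W_{VP}=ey^\top$, where $(W_{PP},y)$ lies in the face and closed ball of Step 1, with $y^\top$ in the role of $W_{vP}$. On $\mathcal K$, the function $f_\mu$ is the sum of a function of $W_{VV}$ and the original strongly convex function of $(W_{PP},y)$.

Let $W$ minimize $\bar L_c(\cdot,\lambda)$ over $\mathcal K$. It exists because the sublevel sets are compact. Since $0\in\mathcal K$,
$$
\tfrac c2h^2(W)\le\bar F(0)-\tfrac d2=O(\epsilon^2),
$$
uniformly in $m$. Hence $\mu:=\lambda+ch(W)$ lies in $J$. The first-order conditions at $W$ are those of $f_\mu$, so $(W_{PP},y)$ agrees with $W(\mu)$. In particular, $G_{PP}$ is unchanged and $G_{VP}=e\,G_{vP}$.

For distinct $a,b\in V$, the first-order conditions give $G_{ab}\ge0$ and, as in (5), $W_{ab}\le\omega/m$. Also $G_{aa}\ge\mu-\Sigma_{aa}\ge-\omega/m$. Thus the column sums of $M_{VV}$ are at least $1-\omega$, and those of $G_{VV}$ are at least $-\omega/m$. The identity $H_{PV}=H_{VP}^\top$ reads
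$$
G_{PV}=N_{PP}^\top\big(G_{vP}^\top\,e^\top M_{VV}+y\,e^\top G_{VV}\big).
$$
For $i\in P$ and $a\in V$, it yields
$$
\sqrt m\,G_{ia}\ge(1-\omega)N_{si}G_{vs}-O(1/m).
$$
With $\epsilon$ fixed, the first term has a positive lower bound over all $\mu\in J$, $i$, and $T$. Choose $m$ so large that $G_{PV}>0$ in every case.

Take any feasible zero-diagonal matrix near $W$. Set to zero the off-diagonal entries at which $G>0$, which does not increase $\bar L_c$. Then replace its block $Y$ in position $(V,P)$ by $ee^\top Y$. This preserves $h$ and decreases $\bar F$ by $\frac12\|(I-ee^\top)Y\|_F^2$. The result lies in $\mathcal K$, so $W$ is a local minimizer. It differs from the true DAG and is therefore spurious. Different tournaments give different supports. $\square$

## Appendix D: Proof of Theorem 4

We study the projected gradient flow, in which a negative velocity is set to zero when the corresponding coordinate is zero. For locally Lipschitz gradients, the following facts are standard [18], [19] and hold while trajectories stay in a compact subset of the domain.

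- **(F1)** The flow exists and is unique. The objective is non-increasing along it, and its limit points are KKT points.
- **(F2)** Two projected trajectories with unprojected velocities $a(t)$ and $a'(t)$ satisfy $\frac{d}{dt}\|x-x'\|\le\|a-a'\|$ almost everywhere.
- **(F3)** On bounded time intervals, PGD converges uniformly to the flow as the stepsize and the gradient errors tend to zero.

Fix $\lambda\ge1$. We choose, in this order, a small $\delta$, a time $t_\star$, a large $K$, and finally $\xi$.

**Step 1: The instance.** Put
$$
(D_1,D_2,D_3)=\big(\tfrac34,\tfrac45,\tfrac56\big),\qquad\beta_i=\sqrt{D_i/3},\qquad(\zeta_1,\zeta_2,\zeta_3)=(1,-10,68).
$$
Define a symmetric matrix $S$ and a vector $b$ on the ordered nodes $s,1,2,3$ by
$$
S_{ij}=\delta\ \ (1\le i<j\le3),\qquad S_{si}=\delta\zeta_i\beta_i,\qquad(b_s,b_1,b_2)=(20\delta,\beta_1,\beta_2).
$$
Choose $S_{ss},S_{11},S_{22}$ in turn so that the first three leading principal minors of $Q:=S+bb^\top$ equal one. Then choose $S_{33}$ so that $\det S=1/2$, and $b_3>0$ so that $b^\top S^{-1}b=1$. At $\delta=0$, these five scalar equations have the simple roots $1,D_1,D_2,D_3,\beta_3$. For small $\delta$, they have solutions within $O(\delta)$ of those values.

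Now $\det Q=1$ as well. So $Q$ is the covariance of a unit-noise SEM in this order, whose weights are the successive regression coefficients. By the Sherman–Morrison formula, the weight of $i\to j$ is $\beta_j/((j+2)\beta_i)+O(\delta)$ for $1\le i<j\le3$. Since $Q_{si}=\delta(\zeta_i+20)\beta_i+O(\delta^2)$, the weights of $s\to1,2,3$ are, up to $O(\delta^2)$,
$$
21\delta\beta_1,\qquad\big(10-\tfrac{21}4\big)\delta\beta_2,\qquad\big(88-\tfrac{31}5\big)\delta\beta_3.
$$
All these weights are positive. The vector $w:=Q^{-1}b=\frac12S^{-1}b$ is also positive, since $w_i=\beta_i/(2D_i)+O(\delta)$ and $w_s=(10-\frac{59}6)\delta+O(\delta^2)$. It satisfies $w^\top Qw=1/2$.

Take two independent copies of this SEM and call their eight nodes $U$. From now on, $Q$ is the block-diagonal covariance and $b,w$ are the stacked vectors. Add the sink $x_v=Kw^\top x_U+z_v$. Then $\Sigma_{Uv}=Kb$ and $\Sigma_{vv}=K^2+1$.

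**Step 2: Rescaling.** Use the coordinates
$$
A=W_{UU},\qquad p=W_{Uv},\qquad y=KW_{vU}^\top,\qquad m=K(1-W_{vv}).
$$
Put $B=(I-A)^{-1}$ and $\tau=m-y^\top Bp$. The condition $\rho(W)<1$ becomes $\rho(A)<1$ and $\tau>0$. Up to a constant, $f_\lambda=\Phi+(\|y\|^2+m^2)/(2K^2)$, where
$$
\begin{aligned}
\Phi={}&\tfrac12\operatorname{tr}\big((I-A)^\top Q(I-A)\big)-y^\top(I-A)^\top b+\tfrac12\|y\|^2\\
&+\tfrac12p^\top Qp-m\,b^\top p+\tfrac12m^2-\lambda\log\det(I-A)-\lambda\log\tau
\end{aligned}
$$
does not depend on $K$.

At $p=0$, the unique minimizer of $\Phi$ over $y\ge0$ and $m>0$ is $y^*(A)=[(I-A)^\top b]_+$ and $m=\sqrt\lambda$. Let $\Psi(A)$ be the minimum value, and let $g(A)=[A^\top b-b]_+$. Differentiation gives
$$
\nabla\Psi=\lambda B^\top-Q(I-A)+b\,y^{*\top},\qquad\nabla_p\Phi(A,0,y^*,\sqrt\lambda)=\sqrt\lambda\,B^\top g(A)\ge0. \tag{10}
$$

**Step 3: The flow of $\Psi$ from zero.** If $i,j$ lie in different copies, or if $i=j$ is a copy of $s$, then $(\nabla\Psi)_{ij}\ge A_{ij}$. The other diagonal derivatives are $\lambda-D_i+O(\delta+\|A\|)>0$. All these entries thus stay zero while $A$ is small, and the two copies evolve identically.

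Within one copy, $\nabla\Psi=\lambda B^\top-S(I-A)+bg^\top$. Write $A=\delta X$ there. For distinct $i,j\in\{1,2,3\}$, the unprojected velocities are, up to $O(\delta)$ on bounded sets,
$$
\begin{aligned}
\dot X_{ij}&=1-D_iX_{ij}-\lambda X_{ji},\\
\dot X_{is}&=(\zeta_i-\gamma)\beta_i-D_iX_{is}-\lambda X_{si},\qquad\gamma:=\Big[\sum_i\beta_iX_{is}-20\Big]_+,\\
\dot X_{si}&=\zeta_i\beta_i-X_{si}-\lambda X_{is}.
\end{aligned} \tag{11}
$$
We determine the limit of the projected system (11) from $X=0$.

**Lemma 1.** *Let $a>0$ and $0<D<D'\le1\le\lambda$. The projected system $\dot x=a-Dx-\lambda x'$, $\dot x'=a-D'x'-\lambda x$, started at zero, converges to $(a/D,0)$.*

*Proof.* Both coordinates become positive, and $x\le a/D$ always. Until $x'$ returns to zero,
$$
\tfrac d{dt}(x-x')=(\lambda-D')(x-x')+(D'-D)x,\qquad\tfrac d{dt}(x+x')\ge2a-(1+\lambda)(x+x').
$$
So $x>x'$, and if $x'$ never returned to zero, $x-x'$ would be unbounded. At the return time, $\lambda x\ge a$. Thereafter $x'=0$ and $x$ increases to $a/D$. $\square$

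By Lemma 1, $(X_{ij},X_{ji})\to(1/D_i,0)$ for $i<j$. Also $X_{2s}=X_{s2}=0$ and $\beta_1X_{1s}\le1/3$ at all times.

Since $70\beta_3^2+\frac13<20$, we have $\gamma=0$ whenever $X_{3s}\le70\beta_3$. By Lemma 1 and $68/D_3>70$, the entry $X_{3s}$ reaches $70\beta_3$, and it does so with non-negative velocity. Whenever $X_{3s}\ge69\beta_3$, the unprojected velocity of $X_{s3}$ is at most $-\beta_3$. A decrease of $X_{s3}$ only raises the velocity of $X_{3s}$. Hence $X_{3s}$ never falls below $70\beta_3$ again, and $X_{s3}=0$ after a finite time.

From then on, $u:=\beta_3X_{3s}$ obeys
$$
\dot u=\tfrac{D_3}3(68-\gamma-3u),\qquad u-20\le\gamma\le\big[u-\tfrac{59}3\big]_+.
$$
Therefore $\liminf u\ge263/12>21.9$, and eventually $\gamma>1.9>\zeta_1$. This forces $X_{1s}=0$ after a finite time. It follows that $u\to22$, $\gamma\to2$, and $X_{s1}\to\beta_1$.

The limit $X^*$ is supported on the five arcs
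$$
s\to1,\qquad1\to2,\qquad1\to3,\qquad2\to3,\qquad3\to s.
$$
At $X^*$, the other seven velocities in (11) are strictly negative. The Hessian in the five positive coordinates is diagonal, with entries $1,D_1,D_1,D_2,D_3+\beta_3^2$.

The rescaled one-copy objective $\delta^{-2}(\Psi(\delta X)-\Psi(0))$ is smooth near $X^*$, and converges there in $C^2$ to the potential of (11). Hence there is a fixed ball about $X^*$ with three properties for all small $\delta$. The seven other derivatives are positive on it, the objective is strongly convex in the five coordinates, and its feasible boundary values exceed its value at $X^*$ by a fixed margin. The ball thus contains exactly one KKT point. That point is a strict local minimizer with the same five arcs and with $g_s>0$.

By (F2) and Grönwall's inequality, the flow for small $\delta$ comes close enough to $X^*$ to be confined to the ball. By (F1), it converges to that KKT point. Fix such a $\delta$, denote the two-copy flow by $\bar A(t)$, and call its limit $A^*$. The derivative bounds at the start of this step show that $A^*$ is a strict local minimizer of $\Psi$ over all $A\ge0$.

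Every node is reachable in $A^*$ from its own copy of $s$, so $B^\top g(A^*)>0$ entrywise. By (10),
$$
Z^*:=\big(A^*,0,y^*(A^*),\sqrt\lambda\big)
$$
is a strict local minimizer of $\Phi$, and $\nabla_p\Phi(Z^*)>0$.

**Step 4: The flow of $f_\lambda$ follows that of $\Psi$.** This is a two-time-scale argument of Tikhonov type, which we give directly. Fix $t_\star>0$. The constants $C$ below may depend on $t_\star$ but not on $K$.

The flow starts at $A=0$, $p=y=0$, and $m=K$. Its unprojected velocities are $\dot A=-\nabla_A\Phi$, $\dot p=-\nabla_p\Phi$, and
$$
\dot y=-K^2\Big(y-(I-A)^\top b+\frac{\lambda Bp}{\tau}\Big)-y,\qquad\dot m=K^2\Big(\frac\lambda\tau-m+b^\top p\Big)-m. \tag{12}
$$
Stop the flow at $t_\star$, or earlier if $\|A-\bar A\|+\|p\|$ reaches a small constant independent of $K$. By (12), $y\le b$ and $m\ge1/2$. Hence, before stopping, $B$ and $\dot A$ are bounded and $\tau\ge1/4$.

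Let $E=|m-\sqrt\lambda|+\|y-y^*(A)\|_1$. The quantity $m-\lambda/m$ has the sign of $m-\sqrt\lambda$ and at least its magnitude, and $y^*(A(t))$ is Lipschitz in $t$. So (12) gives, almost everywhere,
$$
\dot E\le-K^2E+CK^2\|p\|+C,\qquad E(0)\le K+C. \tag{13}
$$
The projections onto $y\ge0$ and $m\le K$ preserve this inequality, since the targets are feasible. Integration yields
$$
\int_0^tE\le\frac CK+C\int_0^t\|p\|.
$$
By (10), every entry of $\nabla_p\Phi=Qp-mb+\lambda B^\top y/\tau$ is at least $-C(E+\|p\|)$. Since $p\ge0$, it follows that $\|p(t)\|\le C\int_0^t(E+\|p\|)$. Grönwall's inequality gives $\|p\|+\int_0^tE=O(1/K)$.

Finally, $\nabla_A\Phi=\nabla\Psi(A)+O(E+\|p\|)$, so (F2) gives $\|A-\bar A\|=O(1/K)$. For large $K$, the flow therefore does not stop early, and (13) gives $E(t_\star)=O(1/K)$. Thus, as $K\to\infty$,
$$
(A,p,y,m)(t_\star)\longrightarrow\big(\bar A(t_\star),0,y^*(\bar A(t_\star)),\sqrt\lambda\big). \tag{14}
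$$

**Step 5: Capture of the iterates.** Choose $R>0$ so that, on the feasible closed ball of radius $R$ about $Z^*$, the function $\Phi$ is smooth, $Z^*$ is its unique minimizer, and $\nabla_p\Phi>0$. On the shell $R/2\le\|Z-Z^*\|\le R$, the function $\Phi$ exceeds $\Phi(Z^*)$ by a positive margin.

Choose $t_\star$ large and then $K$ large. By (14), the flow at time $t_\star$ lies within distance $R/2$ of $Z^*$, and its value of $f_\lambda$ is strictly below the minimum of $f_\lambda$ on the shell. This fixes the DAG.

As $\xi\to0$, $L_c(\cdot,\lambda)$ converges to $f_\lambda$ in $C^2$ on a compact neighborhood of the ball and of the trajectory up to $t_\star$. By (F3), for small $\xi$ some iterate of (1) lies in the inner ball and has an objective value below the minimum of $L_c$ on the shell. For small $\xi$, each subsequent step does not increase $L_c$ and is too short to cross the shell. All later iterates therefore stay in the inner ball. There, every derivative $\partial L_c/\partial W_{uv}$ with $u\in U$ is bounded below by a positive constant. These entries reach zero after finitely many steps and remain zero. $\square$
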